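# Minimax rates for regression from locally private functional gradients: grid size, query norm and dithering

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to fit a regression function to a private data stream is to ask each user for a clipped functional gradient, perturbed by a Gaussian process and evaluated on a grid. This is the message used by the PH-FSGD algorithm of Gu et al. [2025]. We determine how accurately any adaptive procedure can estimate from such messages. We consider periodic Matérn kernels, design densities bounded above and below, symmetric noise, and targets in the reproducing kernel Hilbert space (RKHS). The minimax risk is an explicit function of the effective sample size, the number $J$ of grid points, and the RKHS norm $M$ allowed for the uniformly bounded functions at which gradients are requested. Our bounds match up to replacing $J$ by $J^{1+\eta}$ for any $\eta>0$, and up to constants for univariate kernels of integer order. When $M$ is fixed, no loss with bounded derivative, grid or post-processing reaches the usual locally private rate. When $M$ is large, a one-pass algorithm that adds a random sinusoid to its query reaches that rate from a single grid point, with no change to the user's mechanism. We also prove that PH-FSGD does not attain the non-private rate stated for it on these kernels.

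## 1 Introduction

Functional stochastic gradient descent is a standard method for nonparametric regression on streaming data. If the kernel eigenvalues decay as $j^{-\alpha}$ and the target has source exponent $r$ in a suitable range, one averaged pass attains the minimax rate $n^{-2r\alpha/(2r\alpha+1)}$ [Dieuleveut and Bach, 2016]. Sieve versions reduce the memory required [Zhang and Simon, 2022].

Local differential privacy (LDP) slows nonparametric rates [Duchi et al., 2018]. For regression with a freely designed mechanism, the optimal exponent over Hölder and Besov classes is $2r\alpha/(2r\alpha+2)$ in our notation [Berrett et al., 2021, Györfi and Kroll, 2022, Cai et al., 2024]. Chen et al. [2025] study private linear regression with general designs, and Lee et al. [2025] study kernel learning under central privacy. Lower bounds for private gradient oracles are known in convex optimization [Acharya et al., 2021, Menart and Nikolov, 2025]. They concern worst-case objectives and do not give rates for a fixed kernel and grid.

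Gu et al. [2025] combine functional gradient descent with the Huber loss and the Gaussian process mechanism of Hall et al. [2013]. They state that the resulting algorithm, PH-FSGD, keeps the non-private rate. Their analysis assumes a bound on RKHS norms, and they leave finite grids and losses other than Huber's for future work. We ask:

*How much can be learned from privatized functional gradients, and how does the answer depend on the loss, the grid and the norm of the queries?*

Our contributions are as follows, and Table 1 compares the exponents.

- **A lower bound for every use of the messages.** Theorem 1 allows adaptive queries, adaptively chosen bounded scores and arbitrary estimators. It is explicit in the grid size and the query norm.
- **One-pass algorithms.** For targets in the RKHS, Theorem 2 attains this bound, apart from the $J^{\eta}$ slack, using the unmodified Huber message. The noise must be symmetric but needs no moments. With queries of large norm, one grid point suffices in any fixed dimension.
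- **A lower bound for PH-FSGD itself.** Theorem 3 covers all non-increasing step sizes in the stable range and rules out the rate stated by Gu et al. [2025] for Matérn kernels.

Table 1: Exponent $\zeta$ in the squared error rate $n^{-\zeta}$. The last three rows take $r\ge1/2$.

| Result | Message | $\zeta$ | Optimal in its setting |
|---|---|---|---|
| Dieuleveut and Bach [2016] | not private | $2r\alpha/(2r\alpha+1)$ | ✓ |
| Györfi and Kroll [2022] | freely designed | $2r\alpha/(2r\alpha+2)$ | ✓ |
| Gu et al. [2025], as stated | private gradient | $2r\alpha/(2r\alpha+1)$ | see Remark 2 |
| Here: fixed $M$, one grid point | private gradient | $2r\alpha/(2r\alpha+\alpha+2)$ | ✓ |
| Here: fixed $M$, fine grid | private gradient | $2r\alpha/(2r\alpha+\alpha+1)$ | ✓ |
| Here: large $M$, one grid point | private gradient | $2r\alpha/(2r\alpha+2)$ | ✓ |

## 2 Problem formulation

Let $\mathcal X=[0,1)^d$ be the torus. Users hold i.i.d. pairs $(X_i,Y_i)$, $i\le n$, with
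$$Y_i=f^\star(X_i)+e_i .$$
For $k\in\mathbb Z^d$, put $\phi_k(x)=\exp(2\pi\mathrm i\,k\cdot x)$ and $\lambda_k=1+4\pi^2|k|^2$. The Sobolev norm is $\|f\|_{H^b}^2=\sum_k\lambda_k^b|\langle f,\phi_k\rangle|^2$. Fix $s>d/2$ and consider the periodic Matérn kernel
$$K(x,x')=\mathsf k(x-x'),\qquad \mathsf k=\sum_k\nu_k\phi_k=\frac1{\Gamma(s)}\int_0^\infty y^{s-1}e^{-y}H_y\,dy,\qquad \nu_k=\lambda_k^{-s}.\tag{1}$$
Here $H_y(x)=\sum_{j\in\mathbb Z^d}(4\pi y)^{-d/2}e^{-|x+j|^2/(4y)}$ is the heat kernel. The RKHS is $\mathcal H=H^s$, and $0<K_{\min}\le K\le B^2$, where $K_{\min}=\min\mathsf k\le1$ and $B^2=\mathsf k(0)\ge1$. The ordered eigenvalues are of order $j^{-\alpha}$ with $\alpha=2s/d>1$.

**Assumption 1.** *The covariate has an unknown density satisfying $c_0^{-1}\le p_X\le c_0$.*

**Assumption 2.** *Given $X$, the error $e$ is symmetric about zero and $\mathbb P(|e|\le1\mid X)\ge\kappa$, where $\kappa\in(0,1/2]$.*

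**Assumption 3.** *$\|f^\star\|_{H^\beta}\le1$ and $\|f^\star\|_\infty\le1$, where $\beta=2rs$ and $r>0$.*

Let $\mathcal P$ be the class of such laws. Assumption 2 includes standard Gaussian and Cauchy errors. Under the uniform design, the Sobolev bound in Assumption 3 is the usual source condition with exponent $r$.

For a privacy budget $\varepsilon\in(0,1]$, $\delta\in(0,1)$, put
$$\mu^2=\frac{\varepsilon^2}{8\log(2/\delta)}\le1,\qquad N=n\mu^2 ,$$
and assume $N\ge1$. Fix a threshold $\tau>0$ and a constant $L\ge1$.

**Definition 1.** *In an $(M,J)$-protocol, the server draws a random seed and, before seeing any message, chooses a grid $T\subset\mathcal X$ of at most $J$ points. In round $i$, it uses the seed and earlier messages to choose a measurable score $\psi_i:\mathbb R\to[-\tau,\tau]$ and a continuous query $g_i$ with $\|g_i\|_\infty\le L$ and $\|g_i\|_{\mathcal H}\le M$. User $i$ returns*
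$$Z_i(t)=\psi_i\big(Y_i-g_i(X_i)\big)K(X_i,t)+\tau B\mu^{-1}\xi_i(t),\qquad t\in T,\tag{2}$$
*where the $\xi_i$ are independent centered Gaussian processes with covariance $K$. The estimate $\hat f$ is any measurable function of the seed and the messages.*

The value $M=\infty$ removes the RKHS constraint, and $J=\infty$ allows any finite grid. Varying $\tau$ between rounds would add nothing, since $Z_i/\tau$ depends on the score and threshold only through $\psi_i/\tau$.

Each message is $(\varepsilon,\delta)$-LDP [Hall et al., 2013]. With the Huber score $\ell_\tau(u)=\max\{-\tau,\min\{u,\tau\}\}$, it is exactly the message in Algorithm 1 of Gu et al. [2025], and $M$ plays the role of the bound in their Assumption 4. We study
$$R_n(M,J)=\inf_{(M,J)\text{-protocols}}\ \sup_{P\in\mathcal P}\ \mathbb E\|\hat f-f^\star\|_2^2 .$$

We write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the Lebesgue norm and inner product. By Assumption 1, this norm is equivalent to that of $L^2(P_X)$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $d,s,r,\tau,c_0,\kappa,L$ and the parameter $\eta$ below. They do not depend on $n$, $\mu$ or $J$, nor on $M$ unless $M$ is said to be fixed.

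## 3 Methodology

We give two ways to turn the Huber message into a stochastic gradient. For an integer $q\ge1$, let $\mathcal K=\{-q,\dots,q\}^d$, and let $\Pi_q$ be the projection onto these frequencies. Let $\mathcal C$ be the convex set of real trigonometric polynomials $f$ with frequencies in $\mathcal K$, $\|f\|_{H^\beta}\le1$ and $\|f\|_\infty\le3^d$. Put
$$A_0=3^d+3+\tau,\qquad A=A_0(1+2/\kappa),\qquad w_-=\frac{\kappa\tau K_{\min}}{4Ac_0},\qquad w_+=\frac{c_0\tau B^2}{A}.$$
In each round, the server holds $f_{i-1}\in\mathcal C$ and draws an offset $U_i$ uniformly from $[-A,A]$.

### 3.1 Direct gradients on a fine grid

Take the regular grid with $J_1=j_0q$ points per axis, where $j_0\ge3$ is an integer constant chosen in Lemma 6. Set
$$g_i=f_{i-1}+U_i,\qquad G_i=\sum_{k\in\mathcal K}\nu_k^{-1}\Big(J_1^{-d}\sum_{t\in T}Z_i(t)\overline{\phi_k(t)}\Big)\phi_k .\tag{3}$$
Dividing by $\nu_k$ undoes the smoothing by the kernel, but it amplifies the privacy noise at high frequencies.

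### 3.2 Dithered gradients at one grid point

Take $T=\{t_1\}$. Let $\omega$ be the odd function with $\omega(u)=u$ on $[0,A_0]$ and $\omega(u)=\frac\kappa2(A-u)_+$ for $u\ge A_0$. Let
$$a=\min\Big\{1,\ \tfrac12M(1+4\pi^2dq^2)^{-s/2}\Big\}.$$
Draw $k_i$ uniformly from $\mathcal K$ and $\theta_i$ uniformly from $[0,2\pi]$, independently of everything else, and set
$$\begin{aligned}g_i(x)&=f_{i-1}(x)+U_i-a\cos(2\pi k_i\cdot x+\theta_i),\\ G_i(x)&=a^{-1}|\mathcal K|\,\omega(U_i)\,Z_i(t_1)\cos(2\pi k_i\cdot x+\theta_i).\end{aligned}\tag{4}$$
The nonlinear score mixes the residual with the sinusoid. This moves frequency $k_i$ of the residual to frequency zero before the kernel can attenuate it.

**Algorithm 1**

1. **Input:** the resolution $q$ and one of the rules (3) and (4). Set $f_0=0$.
2. **For** $i=1,\dots,n$: send $g_i$, receive the message (2) with $\psi_i=\ell_\tau$, and form $G_i$. Let $f_i$ be the $L^2$ projection onto $\mathcal C$ of $f_{i-1}+\frac{4}{w_-(i+1)}G_i$.
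3. **Output:** $f_n$.

**Remark 1.** Clipping is the source of the signal in (4). If $\ell_\tau$ were replaced by the identity and the errors were integrable, $G_i$ would have mean zero for every $f^\star$. Extracting the first harmonic of a nonlinearity is the describing-function technique of control theory [Gelb and Vander Velde, 1968]. Related devices appear in one-point gradient estimation [Flaxman et al., 2005] and random periodic features [Rahimi and Recht, 2007, Schellekens and Jacques, 2022]. Vepakomma et al. [2026] place a random-phase cosine inside the user's privacy mechanism, whereas (4) changes only what the server does.

## 4 Theoretical properties

Define three resolutions,
$$D_0=N^{\frac1{2r\alpha+2}},\qquad D_1=(NM^2)^{\frac1{2r\alpha+\alpha+2}},\qquad D_2=N^{\frac1{2r\alpha+\alpha+1}},$$
and let
$$D^\star(M,J)=\max\big\{\min\{D_0,D_1\},\ \min\{J,D_2\}\big\}.$$
The first entry is the order of the number of coefficients that dithering resolves. The second is the corresponding number for direct gradients.

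**Theorem 1** (Lower bound). *Let $r>0$ and $\eta>0$. For all $M\in[1,\infty]$ and $J\in\mathbb N\cup\{\infty\}$,*
$$R_n(M,J)\gtrsim D^\star(M,J^{1+\eta})^{-2r\alpha}.$$
*This holds even if the design is known to be uniform and the errors standard Gaussian. If $d=1$ and $s$ is an integer, it also holds with $\eta=0$.*

**Theorem 2** (Upper bound). *Let $L,M\ge L_0:=2(3^d+A+1)$. Suppose that $r\ge1/2$, or that $r>0$ and $M=\infty$. For a suitable $q$ and one of the rules (3) and (4), Algorithm 1 is an $(M,J)$-protocol and*
$$\sup_{P\in\mathcal P}\mathbb E\|f_n-f^\star\|_2^2\lesssim D^\star(M,J)^{-2r\alpha}.$$

In this range, no bounded score improves on the exponent obtained with Huber's. The next two corollaries follow by evaluating $D^\star$.

**Corollary 1** (Finite grids). *Let $r\ge1/2$, and fix finite $L,M\ge L_0$. If $d=1$ and $s$ is an integer, then*
$$R_n(M,J)\asymp\begin{cases}N^{-2r\alpha/(2r\alpha+\alpha+2)},&J\le N^{1/(2r\alpha+\alpha+2)},\\ J^{-2r\alpha},&N^{1/(2r\alpha+\alpha+2)}\le J\le D_2,\\ N^{-2r\alpha/(2r\alpha+\alpha+1)},&J\ge D_2 .\end{cases}$$
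*For general $d$ and $s$, this holds up to a factor $N^{o(1)}$, and up to constants if $J$ is bounded or $J\ge D_2$.*

Thus a fixed grid imposes no error floor on the best procedure. Refining the grid improves the exponent only within a bounded range of powers of $N$.

**Corollary 2** (Norm needed for the locally private rate). *Let $r\ge1/2$ and $L,M\ge L_0$. As $N\to\infty$, along any sequence of grid sizes $J\ge1$,*
$$R_n(M,J)\asymp N^{-2r\alpha/(2r\alpha+2)}\quad\text{if and only if}\quad M\gtrsim N^{\alpha/(4r\alpha+4)}.$$

The PH-FSGD recursion analyzed by Gu et al. [2025] is
$$\hat f_0=0,\qquad \hat f_i=\hat f_{i-1}+\gamma_i\big\{\ell_\tau(Y_i-\hat f_{i-1}(X_i))K_{X_i}+\tau B\mu^{-1}\xi_i\big\},\qquad \bar f_n=\frac1n\sum_{i=1}^n\hat f_i ,\tag{5}$$
where $K_x=K(x,\cdot)$. Its iterates contain Gaussian sample paths, which lie outside $\mathcal H$, so the finite-$M$ case of Theorem 1 does not apply to it. A direct argument gives the same barrier.

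**Theorem 3** (PH-FSGD). *Let $r>0$, let the design be uniform, and fix any error law. For all deterministic step sizes $B^{-2}\ge\gamma_1\ge\dots\ge\gamma_n\ge0$, which may depend on $n$,*
$$\sup_{f^\star}\mathbb E\|\bar f_n-f^\star\|_2^2\gtrsim N^{-2r\alpha/(2r\alpha+\alpha+1)},$$
*where the supremum is over targets satisfying Assumption 3.*

**Remark 2.** Corollary 1(ii) of Gu et al. [2025] states the rate $n^{-2r\alpha/(2r\alpha+1)}$ for (5). Theorem 3 shows that this conclusion fails for Matérn kernels. Their Lemma 3 uses their Assumption 3 to bound the covariance of $\xi_i$ by a multiple of $\Sigma=\mathbb E(K_X\otimes K_X)$. Relative to the inner product of $\mathcal H$, that covariance is the identity, while $\Sigma$ is compact. The required bound therefore cannot hold when $\mathcal H$ is infinite-dimensional. Their privacy guarantee does not depend on this step.

## 5 Examples

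**Example 5.1 (Laplace kernel).** Take $d=s=1$ and $r=1/2$. The non-private rate is $n^{-2/3}$. With fixed $M$, the minimax risk is of order $N^{-1/3}$ for one grid point and $N^{-2/5}$ for $J\ge N^{1/5}$. With $M\asymp N^{1/4}$, one grid point gives $N^{-1/2}$. Hence one number per user from a dithered query is polynomially better than an arbitrarily fine gradient from a query of bounded norm.

**Example 5.2 (Gaussian kernel).** The experiments of Gu et al. [2025] use a Gaussian kernel. For Sobolev targets, the gap is then larger.

**Corollary 3.** *In Definition 1, replace $K$ by a Gaussian kernel of fixed bandwidth on $[0,1)^d$, with its own $\mathcal H$, $B$ and $K_{\min}$. Keep the class $\mathcal P$, with any $\beta>0$, and let $L\ge L_0$. For every fixed finite $M\ge1$ and every $\eta>0$,*
$$R_n(M,\infty)\gtrsim N^{-\eta},\qquad\text{whereas}\qquad R_n(\infty,1)\asymp N^{-\beta/(\beta+d)} .$$

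# Appendix

## A Limitations

Outside univariate kernels of integer order, we determine the dependence on the grid only up to $J^\eta$. For $r<1/2$ and finite $M$, we prove a lower bound but no matching upper bound. The grid is chosen before any message arrives, and queries are uniformly bounded. Algorithm 1 needs $r$, $c_0$ and $\kappa$, but neither the design density nor the error law.

## B Technical proofs

Throughout, $D=q^d$, so that $q^{-2s}=D^{-\alpha}$ and $q^{-2\beta}=D^{-2r\alpha}$. Let $\mathcal V_q$ be the tensor-product de la Vallée Poussin operator. Its Fourier multiplier lies in $[0,1]$, equals one for $|k|_\infty\le q/2$, and vanishes outside $\mathcal K$. It satisfies $\|\mathcal V_qf\|_\infty\le3^d\|f\|_\infty$.

### B.1 Proof of Theorem 1

We use Assouad's method for sequential protocols, as in Duchi et al. [2018]. The main task is to bound the information in the whole Gaussian mixture (2), including its higher moments. Let $X$ be uniform and let $e$ be an independent standard Gaussian variable. Condition on the server's seed, which fixes $T$. The prior below does not depend on the seed.

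**Whitening.** Let $K_{TT}$ be the Gram matrix of the grid, which is invertible because every $\nu_k$ is positive. For $f\in\mathcal H$, put $\mathsf Rf=K_{TT}^{-1/2}f|_T$. Then $|\mathsf Rf|$ is the norm of the minimum-norm interpolant of $f$ on $T$, so $|\mathsf Rf|\le\|f\|_{\mathcal H}$. Put $\Phi(x)=B^{-1}\mathsf RK_x$. After an invertible linear map, a message is
$$\mu\,\psi(Y-g(X))\,\Phi(X)+\mathcal N(0,I),\qquad |\psi|\le1,\quad|\Phi|\le1 .\tag{6}$$

**Hard targets.** Fix an integer $m>s$. Define the Prouhet–Thue–Morse signs [Allouche and Shallit, 1999] by
$$\sum_{j=0}^{2^m-1}\epsilon_jz^j=\prod_{l=0}^{m-1}(1-z^{2^l}).$$
Partition $\mathcal X$ into $D$ cubes $Q$ of side $1/q$, with lower corners $x_Q$. Cut each cube along the first axis into $2^m$ slabs of width $\Delta=2^{-m}/q$, and call the first slab $Q_0$. Fix a nonzero smooth function $b$ with values in $[0,1]$ and compact support in $(0,2^{-m})\times(0,1)^{d-1}$. With $h=c_1q^{-\beta}$ and $\mathbf e_1$ the first coordinate vector, define
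$$b_Q(x)=h\,b(q(x-x_Q)),\qquad f_Q(x)=\sum_j\epsilon_jb_Q(x-j\Delta\mathbf e_1),\qquad f_\sigma=\sum_Q\sigma_Qf_Q,\quad\sigma\in\{\pm1\}^D .$$
The supports are disjoint, so $\|f_Q\|_2^2\asymp h^2/D$ and $\|f_\sigma\|_{H^l}\lesssim hq^l$ for each integer $l\ge0$. Interpolation gives $\|f_\sigma\|_{H^\beta}\lesssim c_1$. Hence Assumption 3 holds for small $c_1$.

Let $p_\sigma$ be the density of (6) under $f_\sigma$, and let $\sigma^Q$ be $\sigma$ with the sign of $Q$ reversed. For a scalar or vector function $u$ and a smooth approximation $\tilde u$, define pointwise
$$\mathcal E[u,\tilde u]=|u-\tilde u|+\sum_{l=1}^m\big(q^{-l}|\partial_1^l\tilde u|\big)^{m/l}.$$

**Lemma 1.** *For all $g$, $\psi$, $\sigma$ and $Q$, and all $\tilde g,\tilde\Phi$ that are smooth in the interior of $Q$ with $|\tilde\Phi|\le1$,*
$$\mathrm{KL}(p_\sigma\|p_{\sigma^Q})\le C_m\,\mu^2h^2\min\Big\{D^{-1},\ \int_Q\big(\mathcal E[g,\tilde g]+\mathcal E[\Phi,\tilde\Phi]\big)\Big\}^2 .$$
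*The constant depends only on $m$.*

*Proof.* Let $\varphi_v$ be the density of $\mathcal N(v,I)$. Write $v$ for the first term in (6) and $\bar v$ for its mean under $\sigma^Q$. Jensen's inequality gives
$$p_{\sigma^Q}=\mathbb E\varphi_v\ge\exp(\mathbb E\log\varphi_v)=\varphi_{\bar v}\,e^{-\mathbb E|v-\bar v|^2/2}\ge e^{-1/2}\varphi_{\bar v}.$$
Let $\mathcal G=L^2(dz/\varphi_{\bar v}(z))$. Since $\mathrm{KL}\le\chi^2$,
$$\mathrm{KL}(p_\sigma\|p_{\sigma^Q})\le e^{1/2}\|p_\sigma-p_{\sigma^Q}\|_{\mathcal G}^2.\tag{7}$$

A Gaussian integral gives $\langle\varphi_v,\varphi_{v'}\rangle_{\mathcal G}=\exp\{(v-\bar v)\cdot(v'-\bar v)\}$. Up to a linear isometry, $\varphi_v$ is therefore the sequence $((v-\bar v)^{\otimes j}/\sqrt{j!})_{j\ge0}$. For $|v|\le1$, its $l$-th derivative in $v$ has norm at most $\sum_jj^l2^j/\sqrt{j!}$, whatever the size of $T$.

Let $\varphi$ be the scalar standard normal density. For $u\in\mathbb R$ and $|z|\le1$, define
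$$F(u,z)=\int\varphi(y-u)\big(\varphi_{\mu\psi(y)z}-\varphi_0\big)\,dy\in\mathcal G .$$
Derivatives in $u$ fall on $\varphi$, so no smoothness of $\psi$ is needed. It follows that $F$ and its derivatives up to order $m+1$ are bounded by $C_m\mu$. Moreover,
$$p_\sigma=\varphi_0+\int F\big(f_\sigma(x)-g(x),\Phi(x)\big)\,dx .$$

Put $W_c(x)=\partial_uF(c-g(x),\Phi(x))$. For $x\in Q_0$ we have $f_Q(x+j\Delta\mathbf e_1)=\epsilon_jb_Q(x)$, and hence
$$p_\sigma-p_{\sigma^Q}=\sigma_Q\int_{Q_0}\int_{-b_Q(x)}^{b_Q(x)}\sum_j\epsilon_jW_c(x+j\Delta\mathbf e_1)\,dc\,dx .$$
Consequently,
$$\|p_\sigma-p_{\sigma^Q}\|_{\mathcal G}\le2h\sup_c\int_{Q_0}\Big\|\sum_j\epsilon_jW_c(x+j\Delta\mathbf e_1)\Big\|_{\mathcal G}\,dx.\tag{8}$$
The bound $\|W_c\|_{\mathcal G}\le C_m\mu$ gives the first entry of the minimum.

For the second entry, define $\tilde W_c$ in the same way from $\tilde g$ and $\tilde\Phi$. Then
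$$\|W_c-\tilde W_c\|_{\mathcal G}\le C_m\mu\big(|g-\tilde g|+|\Phi-\tilde\Phi|\big).$$
By the choice of signs, the signed sum is an $m$-fold difference:
$$\sum_j\epsilon_j\tilde W_c(x+j\Delta\mathbf e_1)=(-1)^m\int_{\prod_{l<m}[0,2^l\Delta]}\partial_1^m\tilde W_c\Big(x+\sum_ly_l\,\mathbf e_1\Big)\,dy .$$
The argument stays in $Q$, and the box has volume at most $q^{-m}$. The norm of this sum thus integrates over $Q_0$ to at most $q^{-m}\int_Q\|\partial_1^m\tilde W_c\|_{\mathcal G}$.

By the chain rule, $\|\partial_1^m\tilde W_c\|_{\mathcal G}$ is at most $C_m\mu$ times a sum of products $\prod_ja_j$. Each $a_j$ is $|\partial_1^{l_j}\tilde g|$ or $|\partial_1^{l_j}\tilde\Phi|$, with $l_j\ge1$ and $\sum_jl_j=m$. Such a product is at most $\max_ja_j^{m/l_j}$. Substituting these bounds into (8) and (7) proves the lemma. ∎

The next estimate follows the argument for Moser's [1966] composition inequality.

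**Lemma 2.** *If $\|g\|_\infty\le L$ and $\|g\|_{\mathcal H}\le M$, then $\|\mathcal E[g,\mathcal V_qg]\|_2^2\lesssim M^2D^{-\alpha}$.*

*Proof.* For $\tilde g=\mathcal V_qg$, Parseval's identity gives $\|g-\tilde g\|_2\lesssim Mq^{-s}$ and $\|\partial_1^m\tilde g\|_2\lesssim Mq^{m-s}$. Also $\|\tilde g\|_\infty\le3^dL$. The Gagliardo–Nirenberg inequality [Nirenberg, 1959], for a smooth periodic function of one variable, states that
$$\int|u^{(l)}|^{2m/l}\le C_m\|u\|_\infty^{2m/l-2}\int|u^{(m)}|^2,\qquad1\le l\le m .$$
Apply it in $x_1$ and integrate over the other coordinates. This gives
$$\int(q^{-l}|\partial_1^l\tilde g|)^{2m/l}\lesssim q^{-2m}\|\partial_1^m\tilde g\|_2^2\lesssim M^2q^{-2s}.\qquad∎$$

**Lemma 3.** *There are choices of $\tilde\Phi$, admissible in Lemma 1 on the cubes concerned, with the following properties.*

*(i) For every grid, $\mathcal E[\Phi,\tilde\Phi]^2\lesssim D^{1-\alpha}$ everywhere.*

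*(ii) Let $\eta>0$ and $m\ge2s(1+\eta)/\eta$. If $D\ge CJ^{1+\eta}$ for a large constant $C$, then $\mathcal E[\Phi,\tilde\Phi]^2\lesssim D^{-\alpha}$ on at least half of the cubes.*

*(iii) If $d=1$, $s\in\mathbb N$, $m=2s$ and $D\ge2J$, the conclusion of (ii) holds.*

*Proof.* For $\Lambda\ge1$, split the integral in (1) as $\mathsf k=\mathsf k^{\rm hi}+\mathsf k^{\rm lo}$, according to $y<\Lambda^{-2}$ or $y\ge\Lambda^{-2}$. The Fourier coefficients of $\mathsf k^{\rm lo}$ are $\nu_k\vartheta_k$, where
$$0\le\vartheta_k=\frac1{\Gamma(s)}\int_{\lambda_k/\Lambda^2}^\infty y^{s-1}e^{-y}\,dy\le\min\big\{1,\ 2^se^{-\lambda_k/(2\Lambda^2)}\big\}.$$
Set $\tilde\Phi(x)=B^{-1}\mathsf R[\mathsf k^{\rm lo}(\cdot-x)]$. Since $\|\mathsf k^{\rm lo}\|_{\mathcal H}\le B$, we have $|\tilde\Phi|\le1$. Further,
$$\|\partial_1^m\mathsf k^{\rm lo}\|_{\mathcal H}^2\lesssim\sum_k\lambda_k^{m-s}e^{-\lambda_k/\Lambda^2}\lesssim\Lambda^{2m-2s+d}.$$
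Hölder's inequality gives $\|\partial_1^l\mathsf k^{\rm lo}\|_{\mathcal H}\le B^{1-l/m}\|\partial_1^m\mathsf k^{\rm lo}\|_{\mathcal H}^{l/m}$. Therefore
$$\mathcal E[\Phi,\tilde\Phi](x)\lesssim\big|\mathsf R[\mathsf k^{\rm hi}(\cdot-x)]\big|+(\Lambda/q)^m\Lambda^{d/2-s}.\tag{9}$$

(i) Take $\Lambda=q$. Since $H_y(0)\lesssim y^{-d/2}$ for $y\le1$,
$$\|\mathsf k^{\rm hi}\|_{\mathcal H}^2=\sum_k\nu_k(1-\vartheta_k)^2\le\mathsf k^{\rm hi}(0)\lesssim q^{d-2s}=D^{1-\alpha}.$$
Now apply (9).

(ii) Put $\rho=q^{-1/(1+\eta)}$ and $\Lambda=\sqrt{q/\rho}$. Then $\Lambda\rho=q/\Lambda=q^{\eta'}$ with $\eta'=\eta/(2+2\eta)$. By the condition on $m$, the last term of (9) is at most $q^{-s}$.

As $\rho\ge1/q$, the cubes within distance $\rho$ of $T$ have total volume $O(J\rho^d)$. For large $C$, this volume is at most $1/2$ and $\rho\le1/4$. Let $x$ lie in one of the remaining cubes.

Choose a smooth cutoff $\chi$ that vanishes within distance $\rho/2$ of the origin, equals one at distance at least $\rho$, and has $l$-th derivatives $O(\rho^{-l})$. The functions $\mathsf k^{\rm hi}(\cdot-x)$ and $(\chi\mathsf k^{\rm hi})(\cdot-x)$ agree on $T$. The first term of (9) is thus at most $\|\chi\mathsf k^{\rm hi}\|_{H^m}$.

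On the support of $\chi$, for $y\le\Lambda^{-2}$, the derivatives of $H_y$ up to order $m$ are bounded by a constant times
$$y^{-(d+m)/2}e^{-\rho^2/(32y)}\lesssim\rho^{-d-m}e^{-(\Lambda\rho)^2/64}.$$
Hence $\|\chi\mathsf k^{\rm hi}\|_{H^m}\lesssim q^{d+2m}\exp(-q^{2\eta'}/64)\lesssim q^{-s}$.

(iii) At least half of the intervals $Q$ have no grid point in their interior. On these take $\tilde\Phi=\Phi$. For a unit vector $z$, the function $u=z\cdot\Phi$ is a linear combination of $\{K_t\}_{t\in T}$ with $\|u\|_{H^s}\le1$. Thus $|u^{(l)}|\lesssim1$ for $l<s$, and $\|u^{(s)}\|_2\le1$. Since $\mathsf k$ is the Green function of $(1-\partial^2)^s$, both $u$ and $u^{(s)}$ solve $(1-\partial^2)^sy=0$ inside $Q$.

Every solution of this equation satisfies
$$\|y^{(j)}\|_{L^\infty(Q)}\lesssim q^{j+1/2}\|y\|_{L^2(Q)},\qquad 0\le j<s.$$
To see this, rescale $Q$ to $[0,1]$, where the equation becomes $(c-\partial^2)^sy=0$ with $c=q^{-2}$. On the compact set of pairs consisting of $c\in[0,1]$ and unit initial data, $\|y\|_{L^2}$ is continuous and positive, and $\|y\|_{C^s}$ is bounded.

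Taking $y=u^{(s)}$ gives $|u^{(l)}|\lesssim q^{l-s+1/2}\le q^{l/2}$ for $s\le l\le2s-1$. The differential equation extends the bound $|u^{(l)}|\lesssim q^{l/2}$ to $l=2s$. As $z$ is arbitrary, $(q^{-l}|\Phi^{(l)}|)^{2s/l}\lesssim q^{-s}$ for $1\le l\le2s$. ∎

*Proof of Theorem 1.* Choose $m$ as in Lemma 3(ii), or as in Lemma 3(iii) when $\eta=0$. Lemmas 1–3 and the Cauchy–Schwarz inequality give a set $\mathcal S$ of at least $D/2$ cubes, determined by the grid, such that
$$\sum_{Q\in\mathcal S}\mathrm{KL}(p_\sigma\|p_{\sigma^Q})\lesssim\mu^2h^2D^{-1}I\tag{10}$$
for every $\sigma$ and every admissible query and score. Here we may take:

- (a) $I=1$;
- (b) $I=M^2D^{-\alpha}+D^{1-\alpha}$, if $M<\infty$;
- (c) $I=M^2D^{-\alpha}$, if $M<\infty$ and $D\ge CJ^{1+\eta}$.

Let $\mathbb P_\sigma$ be the law of all $n$ messages. Apply the chain rule for relative entropy, and use (10) conditionally on the past. Then
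$$\frac1{|\mathcal S|}\sum_{Q\in\mathcal S}\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^Q})\lesssim c_1^2\,N D^{-2r\alpha-2}I .$$
If $ND^{-2r\alpha-2}I\le2$ and $c_1$ is small, the left side is at most $1/2$. By the Pinsker and Jensen inequalities, the average total variation distance is then at most $1/2$.

Let $\sigma$ be uniform. If $\sigma_Q\langle\hat f,f_Q\rangle\le0$, the squared error on $Q$ is at least $\|f_Q\|_2^2$. Hence
$$\mathbb E\|\hat f-f_\sigma\|_2^2\ge\frac12\sum_{Q\in\mathcal S}\|f_Q\|_2^2\,\big\{1-\mathbb E_\sigma\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^Q})\big\}\gtrsim D^{-2r\alpha}.\tag{11}$$
This bound survives averaging over the seed.

The required conditions hold in cases (a), (b) and (c) once $D$ is at least $D_0$, $\max\{D_1,D_2\}$ and $\max\{D_1,CJ^{1+\eta}\}$, respectively. Rounding up to a $d$-th power costs a factor of at most $2^d$. Since $D_2\le D_0$, the smallest of these thresholds is of order $D^\star(M,J^{1+\eta})$. ∎

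### B.2 Proof of Theorem 2

Write $\mathbb E_i$ for expectation given the first $i-1$ rounds. The first lemma is the standard analysis of strongly monotone stochastic approximation.

**Lemma 4.** *Suppose that $\mathbb E_i\|G_i\|_2^2\le\Xi$ and*
$$\mathbb E_iG_i=(\Pi_q+\mathcal A)\big[w_i(f^\star-f_{i-1})\big],$$
*where the function $w_i$ takes values in $[w_-,w_+]$ and the operator $\mathcal A$ has $L^2$ norm at most $w_-/(2w_+)$. Then $\mathbb E\|f_n-f^\star\|_2^2\lesssim D^{-2r\alpha}+\Xi/n$.*

*Proof.* The function $f^\circ=\mathcal V_qf^\star$ lies in $\mathcal C$, and $b_0:=\|f^\star-f^\circ\|_2\lesssim D^{-r\alpha}$. With $u=f^\circ-f_{i-1}$,
$$\langle u,\mathbb E_iG_i\rangle\ge w_-\|u\|_2^2-w_+b_0\|u\|_2-\frac{w_-}2\|u\|_2(\|u\|_2+b_0)\ge\frac{w_-}4\|u\|_2^2-\frac{4w_+^2}{w_-}b_0^2 .$$
Projection onto $\mathcal C$ is nonexpansive, so $x_i=\mathbb E\|f_i-f^\circ\|_2^2$ satisfies
$$x_i\le\frac{i-1}{i+1}x_{i-1}+\frac{Cb_0^2}{i+1}+\frac{C\Xi}{(i+1)^2}.$$
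Multiply by $i(i+1)$ and sum to obtain $x_n\lesssim b_0^2+\Xi/n$. ∎

**Lemma 5.** *Rule (4) satisfies the conditions of Lemma 4 with $\mathcal A=0$ and $\Xi\lesssim\mu^{-2}D^2(1+D^\alpha/M^2)$.*

*Proof.* The bound on $\Xi$ follows from $\mathbb E_iZ_i(t_1)^2\lesssim\mu^{-2}$, $|\omega|\le A_0$ and $a^{-2}\lesssim1+D^\alpha/M^2$.

Let $V_1$ have the semicircle law on $[-1,1]$, and let $V_2$ be uniform on $[-1,1]$, independently of everything else. For any angles $\theta',\theta''$,
$$\begin{aligned}\mathbb E_\theta\big[\ell_\tau(y+a\cos(\theta'+\theta))\cos(\theta''+\theta)\big]&=\cos(\theta''-\theta')\,\mathbb E_\theta\big[\ell_\tau(y+a\cos\theta)\cos\theta\big]\\&=\cos(\theta''-\theta')\,\frac a2\,\mathbb E\,\ell_\tau'(y+aV_1).\end{aligned}$$
The first equality follows by shifting $\theta$ and discarding an odd term. The second is integration by parts. Since $\ell_\tau'$ is the indicator of $[-\tau,\tau]$ and $\omega$ vanishes outside $[-A,A]$,
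$$\mathbb E\big[\omega(U_i)\ell_\tau'(y-U_i)\big]=\frac\tau A\,\mathbb E\,\omega(y+\tau V_2).$$
Finally, $\sum_{k\in\mathcal K}\cos(2\pi k\cdot(x-x'))$ is the integral kernel of $\Pi_q$, and the privacy noise is centered and independent. Therefore
$$\mathbb E_iG_i=\frac\tau{2A}\,\Pi_q\big[p_X\,K(\cdot,t_1)\,\Psi(\cdot,f^\star-f_{i-1})\big],$$
where $\Psi(x,u)=\mathbb E[\omega(u+e+aV_1+\tau V_2)\mid X=x]$.

Symmetry gives $\Psi(x,0)=0$. If $|u|\le3^d+1$ and $|e|\le1$, the argument of $\omega$ lies in $[-A_0,A_0]$, where $\omega'=1$. Elsewhere $-\kappa/2\le\omega'\le1$. Thus $\kappa/2\le\partial_u\Psi\le1$ for $|u|\le3^d+1$. Since $\|f^\star-f_{i-1}\|_\infty\le3^d+1$, the required function $w_i$ exists. ∎

**Lemma 6.** *For a large enough constant $j_0$, rule (3) satisfies the conditions of Lemma 4 with $\Xi\lesssim\mu^{-2}D^{1+\alpha}$.*

*Proof.* The function $y\mapsto\mathbb E\,\ell_\tau(y-U_i)$ is odd. Its derivative lies in $[0,\tau/A]$ and equals $\tau/A$ for $|y|\le A-\tau$. By Assumption 2,
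$$p_X(x)\,\mathbb E_i\big[\ell_\tau(Y_i-g_i(X_i))\mid X_i=x\big]=w_i(x)(f^\star-f_{i-1})(x),\qquad w_-\le w_i\le w_+ .$$
The discrete Fourier transform of $K_x$ at frequency $k$ is $\sum_{j\in\mathbb Z^d}\nu_{k+J_1j}\overline{\phi_{k+J_1j}(x)}$. Hence $\mathbb E_iG_i$ has the required form, with
$$\mathcal Au=\sum_{k\in\mathcal K}\phi_k\sum_{j\ne0}\frac{\nu_{k+J_1j}}{\nu_k}\langle u,\phi_{k+J_1j}\rangle .$$
The cosets $k+J_1\mathbb Z^d$, $k\in\mathcal K$, are disjoint, and $|k+J_1j|_\infty\ge J_1|j|_\infty/2$. Since $2s>d$,
$$\|\mathcal A\|\le\max_{k\in\mathcal K}\sum_{j\ne0}\nu_{k+J_1j}/\nu_k\lesssim j_0^{-2s}.$$
Choose $j_0$ so that this maximum is at most $w_-/(2w_+)\le1$. The signal part of the $k$-th coefficient of $G_i$ is then at most $2\tau$ in modulus, and the noise part has variance at most $2\tau^2B^2\mu^{-2}/\nu_k$. Summing over $\mathcal K$ gives $\Xi\lesssim\mu^{-2}q^{d+2s}$. ∎

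*Proof of Theorem 2.* Both rules have $\|g_i\|_\infty\le3^d+A+1\le L$. If $r\ge1/2$, then $\|f_{i-1}\|_{\mathcal H}\le1$, so $\|g_i\|_{\mathcal H}\le1+A+M/2\le M$. The queries are therefore admissible.

By Lemmas 4 and 5, rule (4) has risk at most a constant times
$$D^{-2r\alpha}+\frac{D^2}N+\frac{D^{\alpha+2}}{NM^2}.$$
Taking $D\asymp\min\{D_0,D_1\}$ gives $\min\{D_0,D_1\}^{-2r\alpha}$. This proves the theorem when $J<j_0^d$, because $\min\{J,D_2\}$ is then bounded.

Otherwise, Lemmas 4 and 6 show that rule (3) has risk $O(D^{-2r\alpha}+D^{1+\alpha}/N)$ whenever $j_0^dD\le J$. Take such a $D$ of order $\min\{J,D_2\}$, and use the rule with the smaller bound. ∎

### B.3 Proof of Theorem 3

Let $\{u_j\}$ be the real trigonometric orthonormal basis. Then $|u_j|\le\sqrt2$, and the corresponding eigenvalues satisfy $\nu_{(j)}\asymp j^{-\alpha}$. Put $S=\sum_{i\le n}\gamma_i$, and call $j$ *slow* if $8S\nu_{(j)}\le1$.

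**Coupling.** The errors $\hat f_i-f^\star$ follow a recursion that involves $f^\star$ only through its initial value. Consider two error sequences that differ by $v=cu_j$, $c>0$, at some time, and that use the same $(X_i,e_i,\xi_i)$ afterwards. Since $\ell_\tau$ is nondecreasing and 1-Lipschitz, their difference satisfies
$$v_i=v_{i-1}-\gamma_iw_iv_{i-1}(X_i)K_{X_i}$$
for some $w_i\in[0,1]$. We use the potential argument of Cesa-Bianchi et al. [1996]. As $\gamma_iB^2\le1$,
$$\|v_i-v\|_{\mathcal H}^2-\|v_{i-1}-v\|_{\mathcal H}^2\le\gamma_iw_i\big\{2v_{i-1}(X_i)v(X_i)-v_{i-1}(X_i)^2\big\}\le\gamma_iv(X_i)^2\le2c^2\gamma_i .$$
For slow $j$, it follows at all later times that
$$\langle v_i,u_j\rangle\ge c-\sqrt{\nu_{(j)}}\,\|v_i-v\|_{\mathcal H}\ge c/2.\tag{12}$$

**Initial component.** Take the first slow $j$, for which $\nu_{(j)}\asymp(1+S)^{-1}$. The targets $\pm\nu_{(j)}^ru_j/\sqrt2$ satisfy Assumption 3. By (12), their coupled averaged errors are at distance at least $\nu_{(j)}^r/\sqrt2$. One of them therefore has risk $\gtrsim(1+S)^{-2r}$.

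**Noise component.** Fix a slow $j$. Write $\xi_i=\sqrt{\nu_{(j)}}\,\zeta_iu_j+\xi_i'$, where $\zeta_i$ is standard Gaussian and independent of $\xi_i'$. Hold all other variables fixed. By (12), $\langle\bar f_n-f^\star,u_j\rangle$ increases in $\zeta_i$ with slope at least
$$a_i=\frac{\tau B\sqrt{\nu_{(j)}}}{2\mu}\cdot\gamma_i\,\frac{n-i+1}n .$$
Its covariance with $\zeta_i$ is therefore at least $a_i$. Since the step sizes are non-increasing, Chebyshev's sum inequality gives $\sum_i\gamma_i(n-i+1)/n\ge S/2$. The Bessel and Cauchy–Schwarz inequalities now give
$$\mathbb E\langle\bar f_n-f^\star,u_j\rangle^2\ge\sum_ia_i^2\gtrsim\nu_{(j)}S^2/N .$$
Summing over slow $j$, the risk is $\gtrsim S^2(1+S)^{1/\alpha-1}/N$ for every target.

Use the initial component if $S\le N^{\alpha/(2r\alpha+\alpha+1)}$, and the noise component otherwise. ∎

### B.4 Proof of Corollary 3

The Gaussian kernel is strictly positive definite, so the whitening, Lemma 1 and the derivation of (11) apply unchanged. Case (a) gives $R_n(\infty,1)\gtrsim N^{-\beta/(\beta+d)}$. With $M=\infty$ and $a=1$, the analysis of rule (4) uses the kernel only through $0<K_{\min}\le K\le B^2$. It gives the matching upper bound.

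Now fix $M<\infty$ and any integer $m\ge1$. The map $x\mapsto K_x\in\mathcal H$ has bounded derivatives of every order. Hence $|\partial_1^lg|\lesssim1$ and $|\partial_1^l\Phi|\lesssim1$ for $l\le m$, uniformly over admissible queries and grids. Taking $\tilde g=g$ and $\tilde\Phi=\Phi$ in Lemma 1 gives (10) with $I=q^{-2m}$. Then (11), with $q=\lceil N^{1/(2\beta+2d+2m)}\rceil$, yields
$$R_n(M,\infty)\gtrsim N^{-\beta/(\beta+d+m)} .$$
Choose $m\ge\beta/\eta$. ∎
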